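\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}

\title{Star-Shaped Covers of Uniformly Fat Sets\\
And the Non-Gaussian Directions of Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

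\begin{document}
\maketitle

\begin{abstract}
A compact set $S\subset\Rbb^n$ is $v$-uniformly fat if each of its points lies in a convex subset holding a fraction $v$ of the volume. This condition replaces convexity in regret bounds for dual averaging on a continuum. We ask how many star-shaped pieces such a set can require, and find two thresholds. For $v>1-1/e$, the number is bounded independently of the dimension. Just below $1-1/e$ it is of order exactly $n$, and it remains polynomial for every $v>1/2$. For $v<1/2$ it is exponential in $\sqrt n$, and we determine the constant in the exponent. The main tool is a central limit theorem: every isotropic log-concave distribution admits $O(n)$ vectors such that all directions nearly orthogonal to them have nearly Gaussian marginals.
\end{abstract}

%==========================================================
\section{Introduction}

We consider a class of feasible sets that arises in online learning on a continuum. Let $S\subset\Rbb^n$ be compact with positive volume, and let $\lambda$ be Lebesgue measure divided by $\vol(S)$. The set is \emph{$v$-uniformly fat} if every $s\in S$ belongs to a convex set $K_s\subset S$ with $\lambda(K_s)\ge v$. Krichene, Balandat, Tomlin and Bayen~\cite{hedge} introduced this condition for the Hedge algorithm. Krichene~\cite{krichene} showed that it can replace convexity for dual averaging with a whole family of regularizers (see also~\cite{balandat}). These analyses say little about which sets are admitted. A convex body has $v=1$, and a union of $m$ convex bodies of equal volume has $v=1/m$. How much more complicated can a uniformly fat set be?

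Counting convex pieces does not give a useful answer. If one side of a square is bent slightly inwards along a circular arc, the resulting set is uniformly fat with $v$ close to $1$, yet no convex subset contains two points of the arc. We therefore count star-shaped pieces. A point $y\in S$ \emph{sees} $s$ if $[y,s]\subset S$, and a set $G\subset S$ \emph{guards} $S$ if every point of $S$ is seen from $G$. The least size of a guard set is the least number of star-shaped sets whose union is $S$.

\begin{problem}\label{prob:main}
Let $g_n(v)$ be the least $m$ such that every $v$-uniformly fat compact subset of $\Rbb^n$ is a union of $m$ star-shaped sets. For fixed $v$, how does $g_n(v)$ grow with $n$?
\end{problem}

The closest earlier work concerns sets in which every point sees a fraction $v$ of the volume, a weaker condition. Kalai and Matou\v{s}ek~\cite{kalai} proved that $O(v^{-1}\log(2/v))$ guards suffice for simply connected planar sets. Valtr~\cite{valtr} showed that in $\Rbb^3$ there is no bound in terms of $v$.

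Under uniform fatness, it is enough to find a \emph{weak $v$-net}, that is, a set meeting every convex subset of measure at least $v$. Weak nets of bounded size exist in each dimension~\cite{abfk}, and their dependence on $v$ has been studied extensively, see~\cite{rubin} and, for the volume measure,~\cite{harpeled}. For fixed $v$, the bounds in these papers are at least exponential in $n$. Matou\v{s}ek~\cite{matousek} proved that weak $\frac1{50}$-nets can require $\Omega(e^{\sqrt{n/2}})$ points. At the other extreme, Helly's theorem gives a single point when $v>n/(n+1)$. When $S$ is itself convex, Gr\"unbaum's inequality~\cite{grunbaum} gives a single point for $v>1-1/e$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}
\hline
Fatness & $1-\frac1e<v\le1$ & $v_0<v<1-\frac1e$ & $\frac12<v\le v_0$ & $0<v\le\frac12$\\
\hline
$g_n(v)$ & $\Theta(1)$ & $\Theta(n)$ & $\Omega(n)$ and $n^{O(1)}$ & $\exp\bigl((q_v+o(1))\sqrt n\bigr)$\\
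\hline
Theorems & \ref{thm:bounded} & \ref{thm:poly}, \ref{thm:lower} & \ref{thm:poly}, \ref{thm:lower} & \ref{thm:sqrt}\\
\hline
\end{tabular}
\caption{Worst-case number of star-shaped pieces. Here $v_0\in(\frac12,1-\frac1e)$ is a universal constant, $q_v=\Phi^{-1}(1-v)$, and $\Phi$ is the standard normal distribution function. Implied constants depend on $v$.}
\label{table:rates}
\end{table}

Our answer to Problem~\ref{prob:main} is given in Table~\ref{table:rates}. In Section~\ref{sec:model}, we show that the large convex subsets of an arbitrary compact set are controlled, outside a subspace of bounded dimension, by boundedly many log-concave distributions. This is why Gr\"unbaum's constant survives without convexity. In Section~\ref{sec:clt}, we prove a central limit theorem and deduce the linear and polynomial bounds. Klartag~\cite{klartag} showed that most marginals of an isotropic log-concave distribution are nearly Gaussian. We show that, at any fixed accuracy, the exceptional directions lie in $O(n)$ spherical caps of a fixed angular radius less than $\pi/2$. Section~\ref{sec:lower} constructs sets that need many guards, Section~\ref{sec:entropy} treats $v\le1/2$, and Section~\ref{sec:conclusion} lists what remains open. The upper bounds use the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture by Bizeul, Klartag and Lehec~\cite{bkl}, which builds on work of Song and Zhang.

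%==========================================================
\section{Large convex subsets of a compact set}
\label{sec:model}

Let $\Kcal$ be the family of convex bodies $K\subset S$ with $\lambda(K)\ge v$. If $S$ is $v$-uniformly fat, then $\Kcal$ covers $S$, because the sets $K_s$ may be replaced by their closures. Hence, if $G$ meets every member of $\Kcal$, then $G\cap S$ guards $S$. All our upper bounds are obtained in this way.

\subsection{Log-concave distributions}

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The uniform distribution on a set $U$ is $\lambda_U$. A distribution is log-concave if it has a log-concave density, and isotropic if it has mean $0$ and covariance $I$. Both properties pass to orthogonal projections. The letter $C$ denotes universal constants. We use the following facts about a log-concave distribution $\mu$.

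\begin{enumerate}
\item[(F1)] A closed halfspace containing the mean has measure at least $1/e$ (\cite{grunbaum}, \cite[Section 5]{lv}).
\item[(F2)] If $\mu$ is isotropic on $\Rbb$, its density is at most $1$. If $\mu$ is isotropic on $\Rbb^2$, its density is bounded below by a positive universal constant on $\frac19B$ \cite[Section 5]{lv}. In particular, a planar sector with apex $0$ and angle $\theta$ has measure at least $c_0\theta$, where $c_0>0$ is universal.
\item[(F3)] $\Var_\mu(F)\le C\|\Cov\mu\|$ for every $1$-Lipschitz $F$ \cite[Theorem 1.1]{bkl}.
\item[(F4)] Let $\kappa_k$ be the $k$th derivative at $0$ of $\theta\mapsto\ln\int e^{\ip\theta x}d\mu$. If $\mu$ is isotropic and $k\ge3$, then $\|\kappa_k(u,\cdot,\dots,\cdot)\|_\HS\le C_k|u|$ for all $u$, where $C_k$ depends only on $k$ \cite[Sections 1 and 4--6]{bkl}.
\end{enumerate}

By (F1) and (F2), if $\mu$ is isotropic, every closed halfspace meeting $\frac14B$ has measure at least $\frac1e-\frac14>0$. So a convex body $K$ whose uniform distribution has mean $z$ and covariance $A$ satisfies
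\begin{equation}\label{eq:inradius}
K\supset z+\tfrac14A^{1/2}B .
\end{equation}
Let $d_1(\rho,\mu)$ be the supremum of $\int F\,d\rho-\int F\,d\mu$ over $1$-Lipschitz functions $F$.

\begin{lemma}\label{lem:compare}
Let $\mu$ be log-concave and let $\rho\le\mu/\eta$ be a probability measure. Then
\[
\frac{\eta^2}{12}\Cov\mu\preceq\Cov\rho\preceq\frac1\eta\Cov\mu,
\qquad
d_1(\rho,\mu)^2\le \frac{C\|\Cov\mu\|}{\eta}.
\]
\end{lemma}
\begin{proof}
For any $F\in L^2(\mu)$ we have $\int(F-\int F\,d\mu)^2d\rho\le\Var_\mu(F)/\eta$. Linear functions give the upper bound on the covariance, and Lipschitz functions give the bound on $d_1$ by (F3). If a linear function has variance $\sigma^2>0$ under $\mu$, its density under $\rho$ is at most $1/(\eta\sigma)$ by (F2). A density with this bound has variance at least $\eta^2\sigma^2/12$.
\end{proof}

\subsection{Reduction to the log-concave case}

\begin{definition}
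An \emph{$\eps$-centroid} of a convex body $K\subset S$ is the centroid of a convex body $K'\subset K$ with $\lambda(K')\ge\eps$.
\end{definition}

\begin{proposition}\label{prop:model}
Let $0<\eps<v/2$. There is $L\ge1$, depending only on $\eps$, such that $\Kcal$ splits into at most $2^{1/\eps}$ classes with the following property. For each class, after an affine change of coordinates, there are an isotropic log-concave $\mu$ and a subspace $E$ of dimension at most $L$ such that every $K$ in the class satisfies:
\begin{enumerate}
\item[(a)] If $H,H'$ are halfspaces, possibly equal, whose normals are orthogonal to $E$, then
\[
\lambda(K\cap H\cap H')\le\mu(H\cap H')+3\eps .
\]
\item[(b)] If $K'\subset K$ is a convex body with $\lambda(K')\ge\eps$, then its centroid $z$ and covariance $A$ satisfy
\[
|z|\le L,\qquad z+L^{-1}B\subset K',\qquad L^{-1}I\preceq A\preceq LI,\qquad \tr A^{-1}\le(1+\eps)n+L .
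\]
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $K_1,K_2,\ldots\in\Kcal$, for as long as possible, so that $U_i=K_i\setminus\bigcup_{j<i}K_j$ has measure greater than $\eps$. This stops after fewer than $1/\eps$ steps, and then $\lambda(K\setminus\bigcup_iU_i)\le\eps$ for all $K\in\Kcal$. Classify $K$ by the set
\[
J=\{i:\lambda(K\cap U_i)\ge\eps^2\}.
\]
Fix a class and let $U=\bigcup_{i\in J}U_i$. Every member satisfies $\lambda(K\setminus U)\le2\eps<v$, so $J$ is nonempty. Pick a member $K_0$, and choose coordinates in which $\mu=\lambda_{K_0}$ is isotropic.

Let $i\in J$ and let $K,K'$ be as in (b). In the sequence $K_0,K_i,K,K'$, consecutive bodies intersect in measure at least $\eps^2$, and each body has measure at most $1$. Apply Lemma~\ref{lem:compare} to each intersection and the two bodies containing it, and also to $U_i\subset K_i$. We obtain $L_0=L_0(\eps)$ such that
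\[
L_0^{-1}I\preceq A\preceq L_0I,\qquad d_1(\lambda_{K'},\mu)\le L_0,\qquad d_1(\lambda_{U_i},\mu)\le L_0 .
\]
Since $\lambda_U$ is a mixture of the $\lambda_{U_i}$, we also have $d_1(\lambda_U,\mu)\le L_0$.

To prove (a), call a pair of halfspaces bad if $\lambda_U(H\cap H')>\mu(H\cap H')+\eps$. For a bad pair, let $V$ be the span of the two normals, and let
\[
f(x)=\Bigl(1-\tfrac4\eps\max\{\operatorname{dist}(x,H),\operatorname{dist}(x,H')\}\Bigr)_+ .
\]
This function is $(4/\eps)$-Lipschitz and depends only on the projection of $x$ onto $V$. It differs from the indicator of $H\cap H'$ only on two slabs of width $\eps/4$. By (F2), $\int f\,d\lambda_U-\int f\,d\mu\ge\eps/2$. If $N$ bad pairs have mutually orthogonal spans, the sum of their functions is $(4\sqrt N/\eps)$-Lipschitz. Hence $N\eps/2\le4L_0\sqrt N/\eps$, or $N\le64L_0^2/\eps^4$. Let $E$ be the sum of the spans in a maximal such family. A pair with normals orthogonal to $E$ is not bad, so
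\[
\lambda(K\cap H\cap H')\le2\eps+\lambda_U(H\cap H')\le3\eps+\mu(H\cap H').
\]

In (b), we have $|z|\le d_1(\lambda_{K'},\mu)$, and the inclusion follows from~\eqref{eq:inradius}. For the trace, let $\Pi$ be the projection onto the eigenvectors of $A$ with eigenvalue less than $1/(1+\eps)$, and let $N$ be its rank. The $1$-Lipschitz function $F(x)=|\Pi(x-z)|$ has mean at most $\sqrt{N/(1+\eps)}$ under $\lambda_{K'}$. Since $\int F^2d\mu\ge N$, its mean under $\mu$ is at least $\sqrt N-C$ by (F3). The two means differ by at most $L_0$, so $N$ is bounded in terms of $\eps$. Finally, $\tr A^{-1}\le(1+\eps)n+NL_0$.
\end{proof}

By (b), any point within distance $1/L$ of an $\eps$-centroid of $K$ belongs to $K$. The next lemma locates $\eps$-centroids. The set $Z$ in its proof is a zonoid trimmed region in the sense of Koshevoy and Mosler~\cite{mosler}.

\begin{lemma}\label{lem:cut}
In the setting of Proposition~\ref{prop:model}, let $W\supset E$ be a convex set containing no $\eps$-centroid of $K$. Then there is a unit vector $u$, orthogonal to every linear subspace contained in $W$, such that $h=\sup_{w\in W}\ip uw$ is finite and $H=\{x:\ip ux>h\}$ satisfies
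\[
\lambda(K\setminus H)<\eps,\qquad \mu(H)>v-4\eps .
\]
\end{lemma}
\begin{proof}
Let $Z$ be the set of means of probability measures $\rho$ on $K$ with $\rho\le\lambda/\eps$. It is nonempty and convex. We claim that each $z\in Z$ is an $\eps$-centroid. Since $z$ is interior to $K$, the differentiable function $\theta\mapsto\int_K(1+\ip\theta{x-z})_+d\lambda$ tends to infinity with $|\theta|$. Let $\theta$ be a minimizer and let $K'=\{x\in K:1+\ip\theta{x-z}\ge0\}$. Stationarity gives $\int_{K'}(x-z)\,d\lambda=0$, and therefore
\[
\lambda(K')=\int_K(1+\ip\theta{x-z})_+\,d\lambda\ge\eps\int(1+\ip\theta{x-z})\,d\rho=\eps .
\]
This proves the claim.

Thus $Z$ and $W$ are disjoint, and there is a unit vector $u$ with $h=\sup_W\ip u\cdot\le\inf_Z\ip u\cdot$. As $h$ is finite, $u$ is orthogonal to the subspaces contained in $W$. If $\lambda(K\setminus H)\ge\eps$, the centroid $z$ of $K\setminus H$ would belong to $Z$ and satisfy $\ip uz<h$, which is impossible. So $\lambda(K\cap H)>v-\eps$, and Proposition~\ref{prop:model}(a) gives the bound on $\mu(H)$.
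\end{proof}

\begin{theorem}[Dimension-free covers]\label{thm:bounded}
If $v>1-1/e$, then $\sup_ng_n(v)<\infty$. If $v>e/(e+1)$, then every $v$-uniformly fat set is star-shaped.
\end{theorem}
\begin{proof}
Take $\eps>0$ with $v-4\eps>1-1/e$, and fix a class. If some $K$ in it had no $\eps$-centroid in $E$, Lemma~\ref{lem:cut} with $W=E$ would give $\mu\{\ip ux>0\}>1-1/e$, contradicting (F1). The set $E\cap LB$ has a $(1/L)$-dense subset of size at most $(1+2L^2)^L$, and this subset meets every member of the class. Hence $g_n(v)\le2^{1/\eps}(1+2L^2)^L$.

For the second claim, fix any $K_0\in\Kcal$. If some $K\in\Kcal$ misses the centroid of $K_0$, then $\lambda(K_0\setminus K)\ge v/e$ by separation and (F1). This forces $v+v/e\le1$.
\end{proof}

%==========================================================
\section{Non-Gaussian directions and polynomial covers}
\label{sec:clt}

When $v>1/2$, Lemma~\ref{lem:cut} produces halfspaces that miss the mean of $\mu$ and still have measure above $1/2$. Their normals are directions in which $\mu$ is far from Gaussian. We now show that such directions are scarce.

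\subsection{A central limit theorem}

\begin{lemma}\label{lem:tensor}
Let $k\ge3$ and let $T$ be a symmetric $k$-linear form on $\Rbb^n$ with $\|T(x,\cdot,\dots,\cdot)\|_\HS\le|x|$ for all $x$. Let $0<\gamma\le1$ and let $u_1,\dots,u_N$ be unit vectors with $|\ip{u_i}{u_l}|\le\gamma^2/2$ for $i\ne l$. Then
\[
\sum_{i=1}^N|T(u_i,\dots,u_i)|\le7k\Bigl(\sqrt\gamma\,N+\frac{\sqrt{nN}}\gamma\Bigr).
\]
\end{lemma}
\begin{proof}
If $|y|\le1$, then at most $2/\gamma^2$ indices satisfy $|\ip{u_i}y|>\gamma$. Indeed, summing $m$ such vectors with suitable signs gives
$m^2\gamma^2\le|\sum\pm u_i|^2\le m+m^2\gamma^2/2$.
Let $\Sigma=\sum_iu_iu_i^\top$. For any orthogonal projection $\Pi$, we apply this observation to each $y=\Pi u_l$ and obtain
\begin{equation}\label{eq:gram}
\sum_{i,l}|\ip{u_i}{\Pi u_l}|^k\le\frac{2N}{\gamma^2}+\gamma\sum_{i,l}\ip{u_i}{\Pi u_l}^2=\frac{2N}{\gamma^2}+\gamma\tr(\Sigma\Pi\Sigma\Pi).
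\end{equation}

Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of $\Sigma$, which sum to $N$, and fix a corresponding orthonormal eigenbasis. For $0\le s\le\log_2n$, let $P_s$ be the projection onto the eigenvectors with index in $[2^s,2^{s+1})$. Put $Q_s=\sum_{r\ge s}P_r$. Since $Q_0=I$ and $T$ is symmetric, telescoping gives
\[
T(u,\dots,u)=\sum_s\sum_{j=0}^{k-1}\bigl\langle T,\;P_su\otimes(Q_su)^{\otimes j}\otimes(Q_{s+1}u)^{\otimes(k-1-j)}\bigr\rangle .
\]
Let $\chi_i$ be the sign of $T(u_i,\dots,u_i)$, and set
\[
M_{s,j}=\sum_i\chi_i\,P_su_i\otimes(Q_su_i)^{\otimes j}\otimes(Q_{s+1}u_i)^{\otimes(k-1-j)} .
\]
Expanding $\|M_{s,j}\|_\HS^2$ gives a signed sum, over $i,l$, of products of $k$ numbers $\ip{u_i}{\Pi u_l}$ with $\Pi\in\{P_s,Q_s,Q_{s+1}\}$. By the arithmetic-geometric mean inequality and~\eqref{eq:gram},
\[
\|M_{s,j}\|_\HS\le\frac{\sqrt{2N}}\gamma+\sqrt\gamma\Bigl(\sum_{a\ge2^s}\sigma_a^2\Bigr)^{1/2}
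\le\frac{\sqrt{2N}}\gamma+\sqrt\gamma\sum_{r\ge s}2^{r/2}\sigma_{2^r}.
\]
Only $T(P_s\cdot,\cdot,\dots,\cdot)$ contributes to $\ip T{M_{s,j}}$. Its Hilbert--Schmidt norm is at most $2^{s/2}$, because $P_s$ has rank at most $2^s$. Using $\sum_{s\le r}2^{s/2}\le\frac72\,2^{r/2}$, we get
\[
\sum_i|T(u_i,\dots,u_i)|=\sum_{s,j}\ip T{M_{s,j}}
\le\frac{7k}2\Bigl(\frac{\sqrt{2nN}}\gamma+\sqrt\gamma\sum_r2^r\sigma_{2^r}\Bigr).
\]
The eigenvalues are nonincreasing, so $\sum_r2^r\sigma_{2^r}\le2N$.
\end{proof}

\begin{theorem}[Linearly many exceptional directions]\label{thm:clt}
For every $\eps>0$ there are $\beta>0$ and $b<\infty$ with the following property. For every $n$ and every isotropic log-concave $\mu$ on $\Rbb^n$, there is a set $D$ of at most $bn$ unit vectors such that each unit vector $u$ with $|\ip uw|\le\beta$ for all $w\in D$ satisfies
\[
\sup_{t\in\Rbb}\bigl|\mu\{x:\ip ux\le t\}-\Phi(t)\bigr|\le\eps .
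\]
\end{theorem}
\begin{proof}
There are $k_0$ and $\alpha>0$, depending only on $\eps$, with the following property. If a real random variable has moments of all orders, mean $0$, variance $1$, and cumulants of orders $3,\dots,k_0$ less than $\alpha$ in absolute value, then its distribution function is uniformly within $\eps$ of $\Phi$. Otherwise, a sequence of counterexamples would have all its moments converging to the Gaussian ones. The method of moments and the continuity of $\Phi$ rule this out.

Choose $\gamma\in(0,1]$ with $14kC_k\sqrt\gamma\le\alpha$ for $3\le k\le k_0$, and let $\beta=\gamma^2/2$. Fix such a $k$, and consider $N$ unit vectors with
\[
|\kappa_k(u_i,\dots,u_i)|\ge\alpha,\qquad |\ip{u_i}{u_l}|\le\beta\quad(i\ne l).
\]
By (F4), Lemma~\ref{lem:tensor} applies to $T=\kappa_k/C_k$. It gives $2\sqrt\gamma N\le\sqrt\gamma N+\sqrt{nN}/\gamma$, so $N\le n/\gamma^3$. Let $D_k$ be a maximal family of this kind, and let $D=D_3\cup\dots\cup D_{k_0}$. If $|\ip uw|\le\beta$ for all $w\in D$, maximality implies $|\kappa_k(u,\dots,u)|<\alpha$ for $3\le k\le k_0$. These numbers are the cumulants of $\ip ux$.
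\end{proof}

The order $n$ is optimal. For the isotropic cube and small $\eps$, each coordinate vector must have inner product larger than $\beta$ in absolute value with some $w\in D$. A single $w$ can serve at most $\beta^{-2}$ coordinates.

\subsection{Linear and polynomial covers}

\begin{proposition}\label{prop:net}
Let $q\ge0$ and $\eps>0$ satisfy $1-\Phi(q)<v-5\eps$. For each class of Proposition~\ref{prop:model}, there is a set $\Ncal$ of at most $(2n)^{a}$ points, with $a=a(\eps,q)$, such that every $K$ in the class has an $\eps$-centroid within distance $q+\min\{\eps,1/L\}$ of $\Ncal$.
\end{proposition}
\begin{proof}
Take $D$ and $\beta$ from Theorem~\ref{thm:clt}, adding a vector if $D$ is empty. Put
\[
R=\frac1{\beta\sqrt\eps},\qquad W_0=R\conv(D\cup-D),\qquad W=E+W_0+qB .
\]
For a unit vector $u\perp E$, we have $h=\sup_W\ip u\cdot=q+R\max_{w\in D}|\ip uw|$. If the maximum is at most $\beta$, then $\mu\{\ip ux>h\}\le1-\Phi(q)+\eps$ by Theorem~\ref{thm:clt}. Otherwise $h\ge\eps^{-1/2}$, and this probability is at most $\eps$ by Chebyshev's inequality. In both cases it is less than $v-4\eps$. By Lemma~\ref{lem:cut}, every $K$ in the class has an $\eps$-centroid $z\in W$. Since $|z|\le L$, the point $z$ is within distance $q$ of
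\[
\bigl(E\cap(L+R+q)B\bigr)+W_0 .
\]

Let $\delta=\min\{\eps,1/L\}$. The first summand has a $(\delta/2)$-dense subset whose size is bounded in terms of $\eps$ and $q$. For the second, we use Maurey's sampling argument. A point of $W_0$ is the mean of a distribution on $R(D\cup-D)$, and the average of $j$ independent samples has mean squared error at most $R^2/j$. With $j=\lceil4R^2/\delta^2\rceil$, the at most $(2|D|)^j$ possible averages are $(\delta/2)$-dense in $W_0$. Let $\Ncal$ be the sum of the two finite sets.
\end{proof}

\begin{theorem}[Polynomial and linear covers]\label{thm:poly}
For every fixed $v>1/2$, we have $g_n(v)=n^{O(1)}$. Moreover, there is a universal constant $v_0<1-1/e$ such that $g_n(v)=O(n)$ for every fixed $v>v_0$.
\end{theorem}
\begin{proof}
For the first claim, apply Proposition~\ref{prop:net} with $q=0$ and $5\eps<v-1/2$. By Proposition~\ref{prop:model}(b), the set $\Ncal$ meets every member of its class.

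For the second, take $\beta$ and $b$ from Theorem~\ref{thm:clt} at accuracy $1/20$, so that both are universal. Define
\[
v_0=\max\{3/5,\;1-1/e-c_0\beta\}.
\]
Let $v>v_0$, and choose $0<\eps\le1/100$ with $v-5\eps>v_0$. Fix a class, and let $D$ be the set given by Theorem~\ref{thm:clt} for its distribution $\mu$. We claim that each $K$ in the class has an $\eps$-centroid in $E$, or in $E+\Rbb w$ for some $w\in D$.

Suppose not. Lemma~\ref{lem:cut} with $W=E$ gives a halfspace $H=\{\ip ux>0\}$ with $u\perp E$, $\lambda(K\setminus H)<\eps$ and $\mu(H)>0.56$. By Theorem~\ref{thm:clt}, some $w\in D$ has $|\ip uw|>\beta$. Lemma~\ref{lem:cut} with $W=E+\Rbb w$ gives a second halfspace $H'=\{\ip{u'}x>0\}$ with $u'\perp E$, $u'\perp w$ and $\lambda(K\setminus H')<\eps$. Proposition~\ref{prop:model}(a) yields
\[
\mu(H\cap H')\ge\lambda(K\cap H\cap H')-3\eps>v-5\eps>v_0 .
\]
On the other hand, $|u-u'|\ge|\ip{u-u'}w|>\beta$. In the plane spanned by $u$ and $u'$, the set $H\setminus H'$ is therefore a sector of angle at least $\beta$. By (F1) and (F2),
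\[
\mu(H\cap H')=\mu(H)-\mu(H\setminus H')\le1-1/e-c_0\beta\le v_0 .
\]
This contradiction proves the claim.

We have found at most $bn+1$ subspaces, each of dimension at most $L+1$. In each, take a $(1/L)$-dense subset of the ball of radius $L$. Summing over classes gives $g_n(v)\le2^{1/\eps}(bn+1)(1+2L^2)^{L+1}$.
\end{proof}

%==========================================================
\section{Uniformly fat sets that need many guards}
\label{sec:lower}

A lower bound for weak nets does not by itself bound the number of guards, since a convex body needs only one guard. The following construction transfers such a bound at the cost of one dimension.

\begin{proposition}\label{prop:cones}
Let $P\subset\Rbb^d$ be a convex body. Suppose that for any $m$ points of $P$, some convex set $K\subset P$ with $\lambda_P(K)>v$ avoids them. Then $g_{d+1}(v)>m$. The example can be taken connected, and equal to a convex body up to an arbitrarily small fraction of its volume.
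\end{proposition}
\begin{proof}
Shrinking the sets $K$ slightly, we may assume they are compact. The $m$-tuples avoiding a given $K$ then form an open subset of the compact set $P^m$, so finitely many bodies suffice to avoid all tuples. List each of them $m+1$ times, obtaining $K_1,\dots,K_M$. For $0<r<1/2$, let $p_j=r^je_1$ and define
\[
\Gamma_0=\conv\bigl((P\times\{0\})\cup\{(0,1-r)\}\bigr),\qquad
\Gamma_j=\conv\bigl((K_j\times\{0\})\cup\{(p_j,1)\}\bigr),\qquad
S=\bigcup_{j=0}^M\Gamma_j .
\]
The set $S$ is connected and lies within distance $r$ of the cone over $P$ with apex $(0,1)$. As $r\to0$, both $\vol(S)$ and $\vol(\Gamma_0)$ tend to $\vol(P)/(d+1)$, while $\vol(\Gamma_j)=\vol(K_j)/(d+1)$. So $S$ is $v$-uniformly fat for small $r$.

The apex $(p_j,1)$ belongs to no other cone, and the cones are closed. A segment in $S$ issuing from this apex thus starts inside $\Gamma_j$. It could leave $\Gamma_j$ only through the base, and $S$ has no points below the base. Hence a guard set meets every $\Gamma_j$ with $j\ge1$.

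Suppose a point $(y,1-s)$ lies in $\Gamma_j$ for all $j\in J$, where $J\subset\{1,\dots,M\}$ and $|J|\ge2$. Then $s>0$, and with $\theta=(1-s)/s$ we have $y/s-\theta p_j\in K_j$ for $j\in J$. Let $i=\min J$. For every other $j\in J$,
\[
\theta|p_j|\le2r\,\theta|p_i-p_j|\le2r\diam P .
\]
So $y/s$ is within distance $2r\diam P$ of all the bodies $K_j$ with $j\in J\setminus\{i\}$. If $r$ is small enough, depending only on the finite list, compactness implies that these bodies have a common point.

Consequently, $m$ guards would give $m$ points of $P$ meeting all but at most $m$ entries of the list. Each body occurs $m+1$ times, so these points would meet every body in the list, a contradiction.
\end{proof}

\begin{theorem}[Linear lower bound]\label{thm:lower}
For every fixed $v<1-1/e$, we have $g_n(v)=\Omega(n)$.
\end{theorem}
\begin{proof}
Let $d=n-1$, and let $X$ be uniform on the simplex $P=\{x\in\Rbb_+^d:\sum_ix_i\le d\}$. Choose $t\in(0,1)$ with $1-e^{-t}>v$. If $|J|=j\ge1$, then $\sum_{l\in J}X_l/d$ is distributed as the $j$th smallest of $d$ independent uniform points in $[0,1]$. Thus $\Pbb(X_i\le t)=1-(1-t/d)^d\ge1-e^{-t}$, and by Chebyshev's inequality,
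\[
\Pbb\Bigl(\sum_{l\in J}X_l\le tj\Bigr)=\Pbb\bigl(\mathrm{Bin}(d,tj/d)\ge j\bigr)\le\frac1{(1-t)^2j}.
\]
Let $G$ be a set of at most $m$ points. For $y\in G$, put $J(y)=\{l:y_l\le t\}$. For each $i$, the convex set
\[
K_i=\Bigl\{x\in P:\ x_i\le t,\ \text{ and }\sum_{l\in J(y)}x_l>t|J(y)|\text{ for all }y\in G\text{ with }i\in J(y)\Bigr\}
\]
avoids $G$. The constraint belonging to $y$ occurs for exactly $|J(y)|$ values of $i$. Hence
\[
\frac1d\sum_{i=1}^d\lambda_P(K_i)\ge1-e^{-t}-\frac m{(1-t)^2d}.
\]
This exceeds $v$ whenever $m<(1-t)^2(1-e^{-t}-v)d$, and Proposition~\ref{prop:cones} applies.
\end{proof}

%==========================================================
\section{Entropy bounds for $v\le1/2$}
\label{sec:entropy}

For $v\le1/2$, Proposition~\ref{prop:net} locates an $\eps$-centroid only up to distance about $q_v$. We cover the remaining distance with Gaussian perturbations. For a convex body $K$, define
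\[
Z_p(K)=\Bigl\{\int x\,d\rho:\ \rho\text{ is a probability measure with }\KL(\rho\,\|\,\lambda_K)\le p\Bigr\}.
\]
This is a convex set, a sublevel set of the entropic barrier of Bubeck and Eldan~\cite{bubeck}. We need two lemmas, both proved in the Appendix. The first combines a depth inequality of Brazitikos and Chasapis~\cite{brazitikos} with an argument of Nasz\'odi~\cite{naszodi}.

\begin{lemma}\label{lem:polytope}
For $p\ge1$ and a convex body $K\subset\Rbb^n$, there is a polytope with at most $Cnp^2e^p$ vertices that contains $Z_p(K)$ and is contained in $K$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Fix $L\ge1$, $r>0$ and $\eps\in(0,\frac12)$. Let $n$ be large enough and put $t=r/\sqrt n$. Suppose that a convex body $K\subset\Rbb^n$ has centroid $z$ and covariance $A$ with $L^{-1}I\preceq A\preceq LI$. If $p\ge\frac{t\tr A^{-1}}{2(1-\eps)^2}$, then $Z_p(K)$ has measure at least $\eps/2$ under the Gaussian distribution $N(z,tI)$.
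\end{lemma}

We also use the net theorem of Haussler and Welzl~\cite{haussler}, for halfspaces and for polytopes. It states that, given a probability measure and a class of VC-dimension $V$, some set of at most $C(V/\alpha)\ln(2/\alpha)$ points of the support meets every member of measure at least $\alpha$. Halfspaces have VC-dimension $n+1$. By a theorem of Kupavskii~\cite{kupavskii}, polytopes with at most $M$ vertices in $\Rbb^n$ have VC-dimension at most $8n^2M\log_2M$, for $n,M\ge3$.

\begin{theorem}\label{thm:sqrt}
For every fixed $v\in(0,\frac12]$,
\[
\lim_{n\to\infty}\frac{\ln g_n(v)}{\sqrt n}=q_v=\Phi^{-1}(1-v).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $q>q_v$, and take $\eps>0$ with $1-\Phi(q)<v-5\eps$. Fix a class, and let $\Ncal$ be given by Proposition~\ref{prop:net}. Define
\[
r=q+\eps,\qquad t=\frac r{\sqrt n},\qquad p=\frac{t\,((1+\eps)n+L)}{2(1-\eps)^2},\qquad \nu=\frac1{|\Ncal|}\sum_{w\in\Ncal}N(w,tI).
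\]
Each $K$ in the class contains a convex body $K'$ with $\lambda(K')\ge\eps$ whose centroid $z$ is within distance $r$ of some $w\in\Ncal$. By Proposition~\ref{prop:model}(b) and Lemmas~\ref{lem:polytope} and~\ref{lem:gauss}, for large $n$ the body $K'$ contains a polytope with at most $Cnp^2e^p$ vertices and $N(z,tI)$-measure at least $\eps/2$. By the Neyman--Pearson lemma, its $N(w,tI)$-measure is at least $\Phi(\Phi^{-1}(\eps/2)-r/\sqrt t)$. Its $\nu$-measure is therefore at least
\[
\alpha=\frac1{|\Ncal|}\,\Phi\Bigl(\Phi^{-1}(\eps/2)-\frac r{\sqrt t}\Bigr)=\exp\Bigl(-\frac r2\sqrt n-o(\sqrt n)\Bigr).
\]
By the net theorem and Kupavskii's bound, some set of $n^{O(1)}e^p/\alpha$ points meets all these polytopes, and hence every member of the class. The number of classes is bounded, so
\[
\limsup_{n\to\infty}\frac{\ln g_n(v)}{\sqrt n}\le\frac r2\Bigl(1+\frac{1+\eps}{(1-\eps)^2}\Bigr).
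\]
Now let $\eps\to0$ and then $q\to q_v$.

\emph{Lower bound.} We may assume $v<1/2$. We adapt Matou\v{s}ek's argument with a random cap~\cite{matousek} to the ball $P=\sqrt d\,B\subset\Rbb^d$, where $d=n-1\ge2$. Let $u$ be uniform on the unit sphere. For a unit vector $\theta$ and $a>0$, we have $\Pbb(\ip u\theta\ge a)\le e^{-da^2/2}$ \cite[Lemma 2.2]{ball}, and consequently $\lambda_P\{\ip x\theta\ge a\}\le e^{-a^2/2}$.

Fix $0<q<q_v$. Given a set $G$ of at most $m$ points, the convex set
\[
K_u=\bigl\{x\in P:\ \ip ux\ge q,\ \text{ and }\ip xy<|y|^2\text{ for all }y\in G\text{ with }\ip uy\ge q\bigr\}
\]
avoids $G$. The expected measure removed on account of a point $y\ne0$ is at most
\[
\exp\Bigl(-\frac{dq^2}{2|y|^2}-\frac{|y|^2}2\Bigr)\le e^{-q\sqrt d},
\]
and the point $0$ removes nothing. Thus $\Ebb\,\lambda_P(K_u)\ge\lambda_P\{x_1\ge q\}-me^{-q\sqrt d}$. The first term tends to $1-\Phi(q)>v$. For large $d$, Proposition~\ref{prop:cones} therefore applies with $m$ a fixed positive multiple of $e^{q\sqrt d}$, rounded down. Let $q\to q_v$.
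\end{proof}

%==========================================================
\section{Concluding Remarks}
\label{sec:conclusion}

We measured how far uniform fatness departs from convexity by the number of star-shaped pieces, and showed that this number changes from bounded to linear at $v=1-1/e$, and from polynomial to exponential in $\sqrt n$ at $v=1/2$. By Proposition~\ref{prop:cones}, the lower bounds hold even for sets that differ from a convex body by an arbitrarily small fraction of their volume.

These results concern the geometry of the feasible set and leave the regret rates of~\cite{krichene} unchanged. They do bear on the alternative, discussed there, of learning on a finite subset $G\subset S$. Suppose $S$ is a convex body and the losses are convex and Lipschitz. Then $G$ contains, for every loss sequence, an action whose cumulative loss is at most the lower $v$-quantile under $\lambda$ if and only if $G$ meets every member of $\Kcal$. Sufficiency follows by taking sublevel sets, and necessity by taking distance functions as losses. Our upper bounds construct such sets, and our lower bounds were proved for the simplex and the ball. So Table~\ref{table:rates} also gives the worst-case size of this discretization.

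Three questions remain open. First, we have not computed $v_0$, and for $1/2<v\le v_0$ our upper bound has an exponent depending on $v$; we do not know whether $g_n(v)$ is linear on that whole interval. Second, at the thresholds themselves we only know that $g_n(1-1/e)=O(n)$, and that $g_n(1/2)$ lies between $\Omega(n)$ and $e^{o(\sqrt n)}$. Third, the infimum of the values of $v$ that force star-shapedness in every dimension lies between $1-1/e\approx0.632$ and $e/(e+1)\approx0.731$, and we do not know its value.

%==========================================================
%==========================================================
\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:polytope}}

Let $y\in Z_p(K)$ be the mean of $\rho$, where $\KL(\rho\,\|\,\lambda_K)\le p$. Fix a unit vector $u$, and let $f(a)=\lambda_K\{\ip ux\ge a\}$. The function $-\ln f$ is convex by Pr\'ekopa's theorem, and $f(\ip ux)$ is uniform on $[0,1]$ under $\lambda_K$. Put $s=p/(p+1)$. Jensen's inequality and the Gibbs variational principle give
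\[
-s\ln f(\ip uy)\le\int-s\ln f(\ip ux)\,d\rho\le p+\ln\int f(\ip ux)^{-s}d\lambda_K=p+\ln(p+1).
\]
Dividing by $s$, we get $-\ln f(\ip uy)\le p+2+\ln(p+1)$. So every closed halfspace containing $y$ has $\lambda_K$-measure at least $\alpha=e^{-p-2}/(p+1)$.

By the net theorem, some set of at most $Cnp^2e^p$ points of $K$ meets every halfspace of measure at least $\alpha$. No point of $Z_p(K)$ can be strictly separated from this set, so its convex hull contains $Z_p(K)$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

We use Eldan's stochastic localization~\cite{eldan}, with the inverse covariance as the control, as in~\cite{emz}. Let $\rho_s$ have density $F_s(x)$ proportional to $\exp(\ip{c_s}x-\frac12\ip{Q_sx}x)$ with respect to $\lambda_K$. Denote its mean and covariance by $a_s$ and $A_s$. For a standard Brownian motion $\xi$ in $\Rbb^n$, let
\[
dc_s=A_s^{-1}d\xi_s+A_s^{-2}a_s\,ds,\qquad dQ_s=A_s^{-2}ds,\qquad c_0=0,\quad Q_0=0 .
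\]
The coefficients are smooth functions of $(c_s,Q_s)$. Let $\tau=\inf\{s:\|A_s-A\|\ge\eps/L\}$. Up to time $\tau$ we have $(1-\eps)A\preceq A_s\preceq2LI$, so the coefficients are bounded and the solution does not explode. Each $\rho_s$ is log-concave, since $Q_s\succeq0$.

It\^o's formula gives $dF_s(x)=F_s(x)\ip{x-a_s}{A_s^{-1}d\xi_s}$, and hence
\[
da_s=d\xi_s,\qquad dA_s=\sum_{i=1}^nH_i\,d\xi_{s,i}-I\,ds,\qquad
H_i=\int(x-a_s)(x-a_s)^\top\ip{x-a_s}{A_s^{-1}e_i}\,d\rho_s .
\]
Applying (F4) with $k=3$ to the isotropic image of $\rho_s$, we find
\[
\sum_i|H_iu|^2\le C_3^2\,\|A_s\|^2\,\|A_s^{-1}\|\,|u|^2\qquad\text{for all }u .
\]
So $\sum_iH_i^2\preceq\sigma^2I$ up to time $\tau$, where $\sigma$ depends only on $L$.

We first bound $\Pbb(\tau\le t)$. The process $M_s=A_{s\wedge\tau}-A+(s\wedge\tau)I$ is a martingale, bounded on $[0,t]$. For symmetric matrices $M,H$ and integers $k,l\ge0$ with even sum, we have $\tr(M^kHM^lH)\le\tr(H^2M^{k+l})$. This follows by diagonalizing $M$ and using the weighted arithmetic-geometric mean inequality. It\^o's formula then yields, for $j\ge1$,
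\[
\Ebb\tr M_s^{2j}\le j(2j-1)\sigma^2\int_0^s\Ebb\tr M_{s'}^{2j-2}\,ds' .
\]
Taking $j=1,2,3$ in turn gives $\Ebb\tr M_t^6\le15n\sigma^6t^3=O(n^{-1/2})$. On the event $\tau\le t$, we have $\|M_t\|\ge\eps/L-t$. Therefore $\Pbb(\tau\le t)\le\eps/2$ for large $n$.

Next, the nonnegative process $\KL(\rho_s\,\|\,\lambda_K)=\int F_s\ln F_s\,d\lambda_K$ starts at $0$ and is the sum of a local martingale and a term with drift
\[
\frac12\int|A_s^{-1}(x-a_s)|^2d\rho_s=\frac12\tr A_s^{-1}\le\frac{\tr A^{-1}}{2(1-\eps)}\qquad(s\le\tau).
\]
By Fatou's lemma, $\Ebb\KL(\rho_{t\wedge\tau}\,\|\,\lambda_K)\le(1-\eps)p$. By Markov's inequality, this divergence is at most $p$ with probability at least $\eps$. Hence, with probability at least $\eps/2$, we have both $\tau>t$ and $\KL(\rho_t\,\|\,\lambda_K)\le p$. On this event $z+\xi_t=a_t\in Z_p(K)$, and $z+\xi_t$ has distribution $N(z,tI)$. \qed

\end{document}
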